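# The Price of Optional Stopping for Arbitrary Tail Bounds on I.I.D. Sums and Monotone M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive concentration inequalities are usually obtained one at a time, by reworking the proof of a fixed-sample inequality. We ask what follows from the fixed-sample statement alone. Suppose that a one-sided bound on a statistic of $n$ i.i.d. samples fails with probability at most $\alpha_n$, where $\alpha_n$ is nonincreasing. For sums, the worst failure probability at a stopping time, over all distributions, is $(1+o(1))(1-e^{-\Psi})$ uniformly as $\alpha_1\to0$, where $\Psi=\sum_n\alpha_n(1-\alpha_n^{1/n})$. For monotone M-estimators with a fixed estimating function, it is $O(\sum_n\sqrt{\alpha_n}/n)$, and the square root is necessary. These bounds give laws of the iterated logarithm for p-values with no moment assumptions. The constant is 1 for every nondegenerate sum and at most 2 for these M-estimators, where 2 is attained. It can be infinite for a convex function of two sample means.

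## 1 Introduction

An agent that decides for itself when to stop sampling needs concentration inequalities that hold at a random sample size. Zhao, Zhou, Sabharwal and Ermon [22] showed that Hoeffding's inequality can be made adaptive in this sense with an overhead of order $\log\log n$. A union bound over time would cost $\log n$. They used the result to design sequential tests and bandit algorithms.

Several other inequalities have since been treated in the same way [11, 14]. Each treatment finds a martingale inside the proof of the fixed-sample bound. Many bounds come with no such proof, for example exact quantiles, Berry–Esseen estimates and numerically computed critical values. This leaves a basic question open. Is the small overhead a feature of particular proofs, or does every fixed-sample inequality have an adaptive version? If it does, what is the price?

We answer this for i.i.d. data and nonincreasing failure levels. The answer depends on the form of the statistic. The table gives the worst-case probability that a bound of small level $a$ fails somewhere between $N$ and $2N$, for large $N$.

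| Statistic | Worst-case order of the risk | Worst-case overhead in $\log(1/a)$ |
|---|---|---|
| Sum | $a\log(1/a)$ | $\log\log n$ |
| Monotone M-estimator | $\sqrt a$ | $2\log\log n$ |
| Convex function of two means | no bound tending to 0 with $a$ | $\log n$ |

For sums we determine the worst-case risk including its leading constant, as the levels tend to zero. In this limit, no random walk crosses its own quantiles at a higher long-run rate than Brownian motion, however skewed, discrete or heavy-tailed it is.

## 2 Fixed-Sample Inequalities and Their Risk

We first fix notation.

**Definition 1** (Problem setup). Let $X_1,X_2,\ldots$ be i.i.d., and let $T_n$ be a real statistic of $X_1,\ldots,X_n$. The main example is $S_n=\sum_{i\le n}X_i$. A *level sequence* is a nonincreasing sequence $\alpha=(\alpha_n)$ in $[0,1/e]$, and $L_n=\log(1/\alpha_n)$. A boundary $f:\mathbb N\to\mathbb R\cup\{+\infty\}$ is *$\alpha$-valid* if
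$$\Pr[T_n\ge f(n)]\le\alpha_n\quad\text{for each fixed }n.$$

Zero levels describe a finite horizon, and they contribute zero to all sums below. An event that involves a stopping time $J$ includes the requirement $J<\infty$.

### 2.1 Equivalence Principle

Let $G_n(t)=\Pr[T_n\ge t]$, so that $p_n=G_n(T_n)$ is the exact fixed-sample p-value. Define the *risk*
$$R(\alpha)=\Pr[\exists n:\ p_n\le\alpha_n].$$
The equivalence principle of [22] then takes the following form.

**Proposition 1.** *$R(\alpha)$ is the supremum of $\Pr[T_J\ge f(J)]$ over all $\alpha$-valid boundaries $f$ and stopping times $J$.*

A bound on $R$ therefore makes every fixed-sample inequality adaptive at once. The union bound gives $R(\alpha)\le\sum_n\alpha_n$.

### 2.2 Related Inequalities

Finite-time versions of the law of the iterated logarithm (LIL) go back to Darling and Robbins [5] and were developed in [3, 12, 22]. Howard et al. [11] cover processes with an exponential supermartingale. Kuchibhotla and Zheng [14] treat Bentkus's inequality by first proving a maximal version of it. Manole and Ramdas [15] treat convex functionals through reverse submartingales. These methods all use more than fixed-sample tail probabilities.

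The error of repeated significance tests was studied numerically in [2], and asymptotically in regular parametric models [20]. Brownian motion crosses its upper $a$-quantile during $[1,c]$ with probability asymptotic to
$$a\log(1/a)\log c\qquad(a\to0),\tag{1}$$
see [18, 20]. Brownian calibration extends to other data asymptotically, under moment conditions [16].

Koning and van Meer [13] and Holmes and Walker [10] make a fixed-sample test sequential by monitoring its conditional rejection probability. This reproduces the test at one planned horizon, whereas we use the original test at every sample size. LILs beyond finite variance [7, 19] compare $S_n$ with norming sequences built from the distribution. They do not give distribution-free finite-time bounds.

## 3 New Adaptive Bounds

Our first main result concerns sums. Let $R^*(\alpha)$ be the supremum of $R(\alpha)$ over all distributions on $\mathbb R$, with $T_n=S_n$. Put
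$$\psi_n=\alpha_n\big(1-\alpha_n^{1/n}\big),\qquad\Psi=\sum_{n\ge1}\psi_n .$$

**Theorem 1** (Worst-Case Risk for Sums).

1. *For every $\epsilon>0$ there is $a_*>0$ such that every level sequence with $\alpha_1\le a_*$ satisfies*
$$(1-\epsilon)(1-e^{-\Psi})\le R^*(\alpha)\le(1+\epsilon)(1-e^{-\Psi}).$$
*Bounded distributions suffice for the lower bound.*

2. *Every level sequence satisfies $R^*(\alpha)\le33\sum_n\alpha_nL_n/n$.*

Informally, the $n$-th look at the data costs $\psi_n$. When $n\ll L_n$ this is about $\alpha_n$, as in the union bound. When $n\gg L_n$ it is about $\alpha_nL_n/n$, which is the Brownian rate (1). The value of $a_*$ comes from a compactness argument and is not explicit.

The proof studies the law of a few samples given that $S_n$ exceeds its quantile. We show that this law changes slowly for most $n$, uniformly over all distributions. The crossing probability then reduces to the expected maximum of a martingale with known entropy.

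Identical distribution is essential. If $X_n=\lambda^nZ_n$ with independent standard Gaussians $Z_n$, the p-values become independent as $\lambda\to\infty$.

### 3.1 More General, Nonlinear Statistics

Many estimators are defined by solving an equation.

**Definition 2** (Generalized Mean). The statistics $T_n$ form a *generalized mean* if for every $t$ there is a measurable real function $\phi_t$ such that, for all $n$,
$$T_n\ge t\iff\sum_{i\le n}\phi_t(X_i)\ge0 .$$
We also allow the inequality on the right to be strict for all $n$.

This covers every real-valued monotone M-estimator $T_n=\sup\{t:\sum_i\phi(X_i,t)\ge0\}$, where $\phi$ is nonincreasing and left-continuous in $t$ and does not depend on $n$. Examples include quantiles, expectiles and Huber's location estimator. So are ratios $\sum A_i/\sum B_i$ with $B_i>0$, such as self-normalized importance sampling.

**Theorem 2** (Square-Root Law).

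1. *For every generalized mean, distribution and level sequence,*
$$R(\alpha)\le900\sum_n\frac{\sqrt{\alpha_n}}{n}.$$
*Also, $\Pr[\exists n\in[N,2N]:p_n\le a]\le648\sqrt a$ for all $N$ and $a$.*

2. *There are a ratio estimator, a distribution and $c>0$ such that, for every sufficiently small $a$, the last probability is at least $c\sqrt a$ for some $N$.*

The two theorems give ready-made level sequences. We have not optimized the constants.

**Corollary 1.** *Let $\delta,s\in(0,1)$ and $w_n=s\delta/(2\log^{1+s}(en))$. For sums, take $\alpha_n=v_n/(2\log(1/v_n))$ with $v_n=w_n/33$. For generalized means, take $\alpha_n=(w_n/900)^2$. Then every $\alpha$-valid $f$ and every stopping time $J$ satisfy*
$$\Pr[T_J\ge f(J)]\le\delta .$$

Finally, we identify the almost sure overhead and show where the phenomenon ends.

**Theorem 3** (Iterated Logarithm Laws for P-Values). *Let $\ell=\limsup_n\log(1/p_n)/\log\log n$. Almost surely:*

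1. *For sums of any nonconstant random variable, $\ell=1$.*
2. *For every generalized mean, $\ell\le2$. If the $T_n$ have no atoms, then $\ell\ge1$. For some ratio estimator and distribution, $\ell=2$.*
3. *For some convex function of the first two sample moments and some distribution, $\limsup_n\log(1/p_n)/\log n=1$.*

By the union bound, the limit in part 3 is the largest that any statistic can have.

## 4 Applications to ML and Statistics

### 4.1 Repeated Significance Tests

Consider any test that rejects when $\sum_{i\le n}h(X_i)$ exceeds a deterministic critical value, for a fixed real function $h$. This includes one-sided score tests, exact binomial tests and nonrandomized Neyman–Pearson tests between equivalent distributions. The null may be any set of i.i.d. laws, since Theorem 1 applies to each of them.

Suppose the test is run at level $a$ after each of $M$ samples. As $a\to0$, uniformly in $M$, the worst-case type I error is
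$$(1+o(1))\left(1-\exp\Big(-a\sum_{n\le M}(1-a^{1/n})\Big)\right).$$
With $L=\log(1/a)$ and $M\gg L$, the $M$ looks behave at worst like about $L\log(M/L)$ independent tests.

### 4.2 Sign Testing, Best Arm Identification and Sorting

Suppose that $K$ arms have distinct parameters $\theta_i$ and estimators $T_{i,n}$. The estimators are either sample means, or such that both $T_{i,n}$ and $-T_{i,n}$ are generalized means. Take $\alpha$ from Corollary 1 with $\delta/(2K)$ in place of $\delta$. Let $r(n)>0$ be any radii with
$$\Pr[\pm(T_{i,n}-\theta_i)\ge r(n)]\le\alpha_n\quad\text{for each fixed }n .$$
With probability at least $1-\delta$, we then have $|T_{i,n}-\theta_i|<r(n)$ for all $i$ and $n$. On this event, the triangle inequality shows that the following standard procedures make no error. Each samples every active arm once per round.

- **Sign test** ($K=1$). Report the sign of $T_{1,n}$ once $|T_{1,n}|\ge r(n)$. This happens by the first $n$ with $2r(n)\le|\theta_1|$.
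- **Best arm.** Drop an arm once it trails an active arm by $2r(n)$. A suboptimal arm $i$ is dropped by the first $n$ with $4r(n)\le\max_j\theta_j-\theta_i$.
- **Sorting.** Retire an arm once it is at distance at least $2r(n)$ from all other active arms, and record these comparisons. Arm $i$ retires by the first $n$ with $4r(n)\le\min_{j\ne i}|\theta_i-\theta_j|$.

The only probabilistic input to these guarantees is a fixed-sample bound.

## 5 Conclusions

For i.i.d. sums and generalized means, every fixed-sample tail bound becomes adaptive at a doubly logarithmic cost. We found the asymptotically exact worst-case risk for sums and the sharp exponent for generalized means. Convexity of the statistic alone gives no such guarantee. An explicit rate of convergence in part 1 of Theorem 1 remains open.

# A Appendix

## A.1 Equivalence principle and smoothing

*Proof of Proposition 1.* If $f$ is $\alpha$-valid, then $T_n\ge f(n)$ implies $p_n\le\alpha_n$. Conversely, $\{t:G_n(t)\le\alpha_n\}$ is an upper half-line or is empty. Exhaust it by closed half-lines $[f(n),\infty)$, let $J$ be the first crossing time, and use monotone convergence. □

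Call a distribution *smooth* if it has an everywhere positive density. For smooth sums, $p_n$ is uniform on $(0,1)$.

It suffices to prove the upper bounds of Theorem 1 for smooth distributions. To see this, add independent $N(0,\sigma^2)$ noise to each sample, and call the new p-values $p_n^\sigma$. Fatou's lemma, applied to an independent copy of the sum, gives $\limsup_{\sigma\to0}p_n^\sigma\le p_n$. So for $c>1$ and any $M$ with $\alpha_M>0$,
$$\Pr[\exists n\le M:p_n\le\alpha_n]\le\liminf_{\sigma\to0}\Pr[\exists n\le M:p^\sigma_n\le c\alpha_n].$$
By uniformity, replacing $c$ by 1 on the right changes the probability by at most $(c-1)\sum_{n\le M}\alpha_n$. Let $c\downarrow1$ and then increase $M$.

In Sections A.2–A.4, $T_n=S_n$ and the distribution is smooth.

## A.2 Proof of the explicit bound for sums

The first lemma is a standard entropy inequality; compare [4].

**Lemma 1.** *Let $E$ be a permutation-invariant event in $X_1,\ldots,X_n$ of probability $a>0$. Given $E$, the law of any $k$ of these samples has relative entropy at most $(k/n)\log(1/a)$ with respect to their unconditional law.*

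*Proof.* Call this entropy $D_k$, so that $D_0=0$ and $D_n=\log(1/a)$. By the chain rule, $D_{k+1}-D_k$ is the expected relative entropy of one sample given $k$ others. By exchangeability and convexity, this is nondecreasing in $k$. Hence $D_k\le(k/n)D_n$. □

The next lemma shows that a small p-value tends to persist. Its last step is the argument behind Lévy's maximal inequality.

**Lemma 2.** *Let $a\in(0,1)$, $0<\theta<\beta<1$ and $\gamma=a\beta/(\beta-\theta)$. Let $W,\Gamma$ be sets of times. Suppose that each $n\in W$ has some $M\in\Gamma$ with $0\le(M-n)\log(1/a)\le2\theta^2M$. Then*
$$\Pr[\exists n\in W:p_n\le a]\le\frac{\Pr[\exists M\in\Gamma:p_M\le\gamma]}{1-\beta}.$$

*Proof.* Take such a pair with $n<M$, and put $Y=S_M-S_n$. Choose $t$ and $y$ with $G_n(t)=a$ and $\Pr[Y\le y]=\beta$. Let $E=\{S_M\ge t+y\}$.

We claim that $\Pr[E]\le\gamma$. This is clear if $\Pr[E]\le a$. Otherwise, Lemma 1 and Pinsker's inequality give $\Pr[Y\le y\mid E]\ge\beta-\theta$. Therefore
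$$(\beta-\theta)\Pr[E]\le\Pr[E,\ Y\le y]\le\Pr[S_n\ge t,\ Y\le y]=a\beta ,$$
which proves the claim.

Thus $p_n\le a$ and $Y\ge y$ together imply $p_M\le\gamma$. Given any history up to time $n$ with $p_n\le a$, the event $p_M\le\gamma$ has probability at least $1-\beta$. This also holds when $M=n$. Decompose according to the first $n\in W$ with $p_n\le a$. □

*Proof of Theorem 1, part 2.* Starting at $N=1$, cover the times with positive levels by consecutive windows $[N,N')$, where
$$N'=\left\lfloor\frac N{1-1/(8L_N)}\right\rfloor+1 .$$
Apply Lemma 2 with $a=\alpha_N$, $\beta=1/2$, $\theta=1/4$ and $\Gamma=\{N'-1\}$. The risk of the window is at most $4\alpha_N$. Since $\log(N'/N)\ge1/(8L_N)$,
$$\sum_{N\le n<N'}\frac{\alpha_nL_n}{n}\ge\frac{\alpha_{N'}}8 .$$
So all windows after the first cost at most $32\sum_n\alpha_nL_n/n$ in total. The first window is $\{1\}$ and costs $\alpha_1\le\alpha_1L_1$. □

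## A.3 Slow variation of the conditional law

Write $X_i=x(U_i)$, with $x$ increasing and $U_i$ independent and uniform on $(0,1)$. Fix $a\in(0,1)$. Let $G_n(t_n)=a$ and $E_n=\{S_n\ge t_n\}=\{p_n\le a\}$. For $k<n$, the density of $(U_1,\ldots,U_k)$ given $E_n$ is
$$\rho_{n,k}(u)=\frac1a\,G_{n-k}\Big(t_n-\sum_{i\le k}x(u_i)\Big).\tag{2}$$
It is nondecreasing in each coordinate.

A *word* is a finite, possibly empty, sequence $y$ of points in $(0,1)$, and $|y|$ is its length. Formula (2) gives an ordering property.

**(O)** Let $y,y'$ be words with $|y'|=|y|+r$. The comparison between $\rho_{n,|y|+k}(y,u)$ and $\rho_{n+r,|y'|+k}(y',u)$ has the same weak direction for all $k<n-|y|$ and all $u\in(0,1)^k$.

Indeed, both quantities have the form $G_{n-|y|-k}(c-\sum x(u_i))/a$, and the two values of $c$ do not depend on $k$ or $u$.

**Lemma 3.** *Fix $\kappa_1,\epsilon>0$ and $m\in\mathbb N$, and put $d_j=\|\rho_{j+1,m}-\rho_{j,m}\|_1$. There is $n_0>m$ such that*
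$$\frac1K\sum_{j=n}^{n+K-1}d_j\le\epsilon$$
*for all $K,n\ge n_0$, all smooth distributions, and all $a$ with $\log(1/a)\le\kappa_1n$.*

*Proof.* Suppose not. Take counterexamples indexed by $i$, each with its own distribution and level, such that $K_i,n_i\to\infty$.

**Step 1: a stationary limit.** Let $\mathcal P$ be the compact space of probability measures on $[0,1]$ with the weak topology. In the $i$-th example, let $\mu^i_n$ be the law of the empirical measure of $U_1,\ldots,U_n$ given $E_n$. This is a probability measure on $\mathcal P$, and it determines $n$.

Choose $N_i$ uniformly from $\{n_i,\ldots,n_i+K_i-1\}$. The random sequence $(\mu^i_{N_i+j})_{j\ge0}$ takes values in a compact metric space. A shift changes its law by at most $1/K_i$ in total variation. Along a subsequence, it therefore converges in law to a stationary sequence $(\mu_j)_{j\ge0}$.

By Skorokhod's representation theorem, we may assume that the convergence is almost sure. By Poincaré's recurrence theorem, almost surely each $\mu_j$ is a limit point of $\mu_{j+r}$ as $r\to\infty$. Fix a realization with both properties. We will show that $\mu_0=\mu_1$.

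**Step 2: the limit has monotone densities.** Fix $j$ and $k$. Sampling $k$ points with and without replacement is asymptotically the same. So the laws with densities $\rho_{N_i+j,k}$ converge weakly to $\int Q^{\otimes k}\mu_j(dQ)$.

These densities also converge in $L^1$. They are coordinatewise monotone and bounded by $\prod_l(1-u_l)^{-1}$, so they are precompact in $L^1_{\rm loc}((0,1)^k)$. Their entropies are at most $k\kappa_1$ by Lemma 1, so they are uniformly integrable. They are therefore precompact in $L^1$, and the weak limit identifies the limit.

Let $\Phi\ge0$ be continuous on $\mathcal P$, let $B_1,\ldots,B_b$ be intervals, and let $\hat u$ be the empirical measure of $u\in(0,1)^k$. The law of large numbers gives
$$\lim_{k}\lim_{i}\int_{B_1\times\cdots\times B_b}\int\rho_{N_i+j,b+k}(y,u)\,\Phi(\hat u)\,du\,dy=\int\prod_{l\le b}Q(B_l)\,\Phi(Q)\,\mu_j(dQ).\tag{3}$$

Take $b=1$ and use monotonicity in $y$. For $\mu_j$-almost every $Q$, we get $Q(B)\le Q(B')$ whenever $B,B'$ are rational intervals of equal length and $B$ is to the left of $B'$. Also, $Q$ charges no rational point, because $\int Q\,\mu_j(dQ)$ has a density. So the distribution function of $Q$ is convex and continuous on $[0,1]$, and it vanishes at 0.

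Hence $\mu_j$ is carried by the set $\mathcal D$ of nondecreasing densities $g$, which we take right-continuous. We will use two elementary facts about $\mathcal D$:

- $g(s)\le1/(1-s)$ for all $s\in(0,1)$.
- If $q\in\mathcal D$ is continuous at $s$, then $g\mapsto g(s)$ is continuous at $q$ in the weak topology. This is the convergence of derivatives of convex functions.

**Step 3: the limit is ordered.** Let $\Lambda$ be the set of $s\in(0,1)$ at which $\mu_j$-almost every $g$ is continuous, for all $j$. By Fubini's theorem, $\Lambda$ has full Lebesgue measure. For a word $y$, write $g[y]=\prod_lg(y_l)$. We claim:

**(C)** If $y,y'$ are words over $\Lambda$ and $|y'|=|y|+r$, then one of the measures $g[y]\,\mu_j(dg)$ and $g[y']\,\mu_{j+r}(dg)$ dominates the other.

To prove this, apply (O) with $n=N_i+j$. One direction holds for infinitely many $i$. Suppose the $y$ side is the larger; the other case is symmetric. The inequality persists if the letters of $y$ increase and those of $y'$ decrease. Average it over the boxes $\prod_l[y_l,y_l+h]$ and $\prod_l[y'_l-h,y'_l]$, and apply (3). Letting $h\to0$ by dominated convergence gives
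$$\int g[y]\,\Phi\,d\mu_j\ge\int g[y']\,\Phi\,d\mu_{j+r}$$
for every continuous $\Phi\ge0$. This proves (C).

**Step 4: the support of $\mu_j$ in $\mathcal D$ contains at most one nonconstant density.** Suppose it contains two, $q\ne\tilde q$. We use only letters in $\Lambda$ at which both are continuous. Both densities exceed 1 near the right endpoint, so there is a letter $z$ with $q(z),\tilde q(z)>1$. Define
$$A(s)=\frac{\log q(s)}{\log q(z)},\qquad\tilde A(s)=\frac{\log\tilde q(s)}{\log\tilde q(z)},$$
with values in $[-\infty,\infty)$.

If $A=\tilde A$ almost everywhere, then $\tilde q=q^c$ for some $c>0$. The function $c\mapsto\int q^c$ is strictly convex where finite, has limit at most 1 as $c\downarrow0$, and equals 1 at $c=1$. So it equals 1 only at $c=1$, which contradicts $q\ne\tilde q$.

By symmetry, we may therefore assume $A(s)>l/k>\tilde A(s)$ for some letter $s$ and integers $k\ge1$ and $l\ne k$. Let $v$ consist of $k$ copies of $s$ and $\max(-l,0)$ copies of $z$. Let $w$ consist of $\max(l,0)$ copies of $z$. Then $|v|\ne|w|$, $q[v]>q[w]$ and $\tilde q[v]<\tilde q[w]$. Exchanging $q$ and $\tilde q$ if necessary, we have words $y,y'$ with
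$$d:=|y'|-|y|\ge1,\qquad q[y']>q[y],\qquad\tilde q[y']<\tilde q[y].$$

Choose neighborhoods $O$ of $q$ and $\tilde O$ of $\tilde q$ in $\mathcal D$, and positive constants $c_1>c_2$ and $c_3<c_4$, such that

- on $O$, we have $g[y']\ge c_1$, $g[y]\le c_2$ and $g(z)\ge1$;
- on $\tilde O$, we have $g[y']\le c_3$ and $g[y]\ge c_4$.

Let $r\to\infty$ along a sequence with $\mu_{j+r}\to\mu_j$, and write $r=hd+b$ with $0\le b<d$. Apply (C) to two words. The first is $h$ copies of $y$, and the second is $h$ copies of $y'$ followed by $b$ copies of $z$. Call the corresponding measures $\nu$ and $\nu'$. Then
$$\nu(O)\le c_2^h,\qquad\nu'(O)\ge c_1^h\mu_{j+r}(O),$$
$$\nu(\tilde O)\ge c_4^h\mu_j(\tilde O),\qquad\nu'(\tilde O)\le c_3^h(1-z)^{-d}.$$
We have $\liminf\mu_{j+r}(O)\ge\mu_j(O)>0$ and $\mu_j(\tilde O)>0$. So for large $r$ neither measure dominates the other, contradicting (C).

**Step 5: $\mu_0=\mu_1$.** By (C), the measures $\mu_0$ and $g(s)\mu_1(dg)$ are comparable for every $s\in\Lambda$. Suppose that $\mu_0$ and $\mu_1$ give different masses to the constant density. Then the comparison has the same direction for every $s$. Integrating over $s$ shows that one of the probability measures $\mu_0,\mu_1$ dominates the other. They are then equal, a contradiction.

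So the two masses agree. By Step 4, any remaining mass sits on a single density $q$ under $\mu_0$ and on a single density $\tilde q$ under $\mu_1$. If $q\ne\tilde q$, comparability fails at any $s\in\Lambda$ with $\tilde q(s)>0$. Hence $\mu_0=\mu_1$.

By Step 2, $\rho_{N_i,m}$ and $\rho_{N_i+1,m}$ now have the same $L^1$ limit. Thus $d_{N_i}\to0$ almost surely. Since $d_{N_i}\le2$, also $\mathbb E\,d_{N_i}\to0$. This contradicts the choice of counterexamples. □

## A.4 Proof of the sharp upper bound

We need a variant of Doob's $L\log L$ inequality.

**Lemma 4.** *Let $M_0=1,M_1,\ldots,M_l$ be a nonnegative martingale with $\mathbb E[M_l\log M_l]\le l\kappa$. Then*
$$\mathbb E\max_{j\le l}M_j\le1+l(1-e^{-\kappa})+\log(l+1).$$

*Proof.* Let $M_j^*=\max_{i\le j}M_i$, $\Delta_j=\log(M^*_j/M^*_{j-1})$ and $dQ=M_l\,d\Pr$. Then $M_j^*-M^*_{j-1}=M_j(1-e^{-\Delta_j})$. By Jensen's inequality,
$$\mathbb EM_l^*-1=\sum_{j=1}^l\mathbb E_Q[1-e^{-\Delta_j}]\le l\Big(1-\exp\big(-\tfrac1l\mathbb E_Q\log M^*_l\big)\Big).$$
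Also, $\mathbb E_Q\log M^*_l\le l\kappa+\log\mathbb E_Q[M_l^*/M_l]\le l\kappa+\log(l+1)$. Finally, use $1-e^{-\kappa-s}\le1-e^{-\kappa}+s$ for $s\ge0$. □

**Lemma 5.** *For every $\epsilon\in(0,1)$ there are integers $K\ge1/\epsilon$ and $n_0$ such that, for all smooth distributions, $a\in(0,1)$ and $n\ge n_0$,*
$$\Pr\Big[\bigcup_{0\le j<K}E_{n+j}\Big]\le Ka\,(1-a^{1/n}+\epsilon).$$

*Proof.* Put $\kappa=\log(1/a)/n$. If $\kappa\ge\log(1/\epsilon)$, the union bound suffices, so assume otherwise. Choose $m$ with $(1+\log m)/m\le\epsilon/2$. Apply Lemma 3 with $\kappa_1=\log(1/\epsilon)$ and tolerance $\epsilon/(2m)$. Let $K\ge n_0$ be a multiple of $m$.

Fix $s\ge n$ and condition on the samples after time $s$. Each $E_{s+j}$ then says that $S_s$ lies in an upper half-line. These half-lines are nested, so
$$\Pr\Big[\bigcup_{0\le j<m}E_{s+j}\Big]=a\,\mathbb E\max_{0\le j<m}\rho_{s+j,j}(U_1,\ldots,U_j).$$
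Expected maxima of likelihood ratios play a similar role in parametric problems [18, 21].

The sequence $\rho_{s,j}(U_1,\ldots,U_j)$ is a martingale in $j$, with entropy at most $j\kappa$ by Lemma 1. Marginalization contracts $L^1$, so $\|\rho_{s+j,j}-\rho_{s,j}\|_1\le\sum_{i=s}^{s+m-1}d_i$. Lemma 4 now bounds the displayed probability by
$$a\Big(m(1-e^{-\kappa})+1+\log m+m\sum_{i=s}^{s+m-1}d_i\Big).$$
Sum over $s=n,n+m,\ldots,n+K-m$. □

*Proof of Theorem 1, part 1 (upper bound).* Fix a small $\epsilon$. Constants in $O(\epsilon)$ are absolute. Put $\beta=\epsilon$, choose $\theta$ with $\beta/(\beta-\theta)=1+\epsilon$, and let $\eta=2\theta^2<1$. Take $K$ and $n_0$ from Lemma 5 with tolerance $\epsilon'=\epsilon(1-e^{-\eta/2})$. Let $n_1=\lceil\max(n_0,K/\epsilon)\rceil$. Choose $a_*$ so small that
$$\log(1/a_*)\ge\eta n_1,\qquad Ka_*\le\epsilon,\qquad(1+\epsilon)(1-a_*^{1/n_1})\ge1 .$$

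We cover the times with positive levels by consecutive windows $W$, and write $r(W)=\Pr[\exists j\in W:p_j\le\alpha_j]$. Each $n\le n_1$ is its own window, with $r(\{n\})=\alpha_n\le(1+\epsilon)\psi_n$.

For a window starting at $n>n_1$, put $a=\alpha_n$ and
$$b=\max(1,\lfloor\eta n/L_n\rfloor),\qquad k=\lceil n/b\rceil,\qquad W=[n,(k+K-1)b].$$
Since $n/b\ge\min(n,L_n/\eta)\ge n_1$, we have $k\ge n_0$ and $Kb\le\epsilon n$. Also,
$$(K-1)b\le|W|\le Kb,\qquad(b-1)L_n\le\eta n,\qquad bL_n/n\ge\eta/2 .$$

Apply Lemma 2 with $\Gamma=\{kb,(k+1)b,\ldots,(k+K-1)b\}$ and $\gamma=(1+\epsilon)a$. Then apply Lemma 5 to the random walk $(S_{jb})_j$. This gives
$$r(W)\le\frac{K\gamma(1-\gamma^{1/k}+\epsilon')}{1-\epsilon}\le(1+O(\epsilon))\,Ka\,(1-a^{b/n}).$$
In particular, $r(W)=O(\epsilon)$. For $j\in W$ we have $j\le(1+\epsilon)n$, so concavity gives $1-a^{b/n}\le(1+\epsilon)b(1-a^{1/j})$. Hence
$$r(W)\le(1+O(\epsilon))\,\alpha_n\sum_{j\in W}(1-\alpha_n^{1/j}).$$
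The last sum is at most $Kb\min(1,L_n/n)\le K$. If the next window starts at $n'$, monotonicity of the levels gives
$$r(W)\le(1+O(\epsilon))\Big(\sum_{j\in W}\psi_j+K(\alpha_n-\alpha_{n'})\Big).$$

The extra terms telescope to at most
$$K\alpha_{n_1}\le\frac K{n_1}\sum_{n\le n_1}\alpha_n\le\epsilon(1+\epsilon)\Psi .$$
So $\sum_Wr(W)\le(1+O(\epsilon))\Psi$.

The event that there is no crossing in $W$ is decreasing in the samples. Decreasing events of independent variables are positively correlated [8]. Therefore
$$1-R(\alpha)\ge\prod_W(1-r(W))\ge e^{-(1+O(\epsilon))\Psi}.$$
By concavity, $R(\alpha)\le(1+O(\epsilon))(1-e^{-\Psi})$. Rescale $\epsilon$ to finish. □

## A.5 Proof of the matching lower bound

*Proof of Theorem 1, part 1 (lower bound).* Let $X_i=-e^{\lambda U_i}$ with $U_i$ uniform, and put $V_n=\max_{i\le n}U_i$. As $\lambda\to\infty$, the largest $U_i$ decides any comparison between two sums, so $p_n\to V_n^n$ almost surely. Fix a horizon $M$ with $\alpha_M>0$; all indices $n,m$ below are at most $M$. With $\kappa_n=L_n/n$ and $b_n=e^{-\kappa_n}$, it suffices to bound $\Pr[\exists n:V_n\le b_n]$ from below.

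Let $D_n=\{V_n\le b_n<U_{n+1}\}$, so that $\Pr[D_n]=\psi_n$. For $m=n+r>n$,
$$u(n,m):=\Pr[D_m\mid D_n]=\frac{(b_m-b_n)^+}{1-b_n}\;b_m^{r-1}(1-b_m).$$
The first factor is at most $b_m$. It is also at most $r/m$, because $b_m>b_n$ implies $(1-b_m)/(1-b_n)\ge\kappa_m/\kappa_n\ge n/m$.

Fix a small $\epsilon$. If $n\kappa_m\le\epsilon$, the first bound gives $u(n,m)\le e^\epsilon\psi_m$. For the other $m$, use the geometric mean of the two bounds. With $z=r\kappa_m$,
$$u(n,m)\le\frac{ze^{-z/2}}{\sqrt{rm}}\le\frac{2e^{-z/4}}{\sqrt{rm}}.$$

- If $r\le n$, then $z\ge L_1r/(2n)$. These terms sum to at most $2\int_0^\infty x^{-1/2}e^{-L_1x/8}dx=O(L_1^{-1/2})$.
- If $r>n$ and $n\kappa_m>\epsilon$, then $z\ge L_m/2\ge L_1/4+\epsilon m/(4n)$. These terms sum to at most $(32/\epsilon)e^{-L_1/16}$.

For small enough $\alpha_1$, the two contributions total at most $\epsilon$, uniformly in $n$.

Let $h_n$ be the probability, given $D_n$, that no later $D_m$ occurs. On $D_m$, the later events depend only on $U_{m+1},U_{m+2},\ldots$, while the earlier ones depend only on $U_1,\ldots,U_m$. Decomposing by the last occurrence gives
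$$h_n=1-\sum_{m>n}u(n,m)h_m,\qquad Q_n:=\Pr\Big[\bigcup_{m>n}D_m\Big]=\sum_{m>n}\psi_mh_m .$$
Hence $h_n\ge1-\epsilon-e^\epsilon Q_n\ge c-Q_n$, where $c=1-3\epsilon$. It follows that $c-Q_{n-1}\le(1-\psi_n)(c-Q_n)$. Since $Q_M=0$,
$$Q_0\ge c\Big(1-\prod_{n\le M}(1-\psi_n)\Big)\ge c\Big(1-e^{-\sum_{n\le M}\psi_n}\Big).$$
Increase $M$ and rescale $\epsilon$. □

## A.6 Proofs for generalized means

The next lemma is a crude bound of Manickam–Miklós–Singhi type; see [1] for that problem.

**Lemma 6.** *Suppose that $n$ real numbers have a nonnegative (respectively, positive) sum, and that $x=k/n\in[1/3,2/3]$. A uniformly random $k$-subset has a nonnegative (respectively, positive) sum with probability at least $1/162$.*

*Proof.* Center the numbers, and let $\sigma^2$ be their mean square. We may assume $\sigma>0$. Their mean fourth power is at most $n\sigma^4$. The centered subset sum $Z$ has $\mathbb EZ^2\ge k(1-x)\sigma^2$. Sampling with replacement increases the expectation of convex functions of the sum [9, Theorem 4], so $\mathbb EZ^4\le(kn+3k^2)\sigma^4$.

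Now $(\mathbb E|Z|)^2=4(\mathbb EZ^+)^2\le4\,\mathbb EZ^2\Pr[Z>0]$. Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Therefore
$$\Pr[Z>0]\ge\frac{(1-x)^2}{4(3+1/x)}\ge\frac1{162}.\qquad\square$$

*Proof of Theorem 2, part 1.* Let $W=[N,1.2N]\cap\mathbb N$. We first show that
$$\Pr[\exists n\in W:p_n\le a]\le162\sqrt a .\tag{4}$$
For $N\le8$, the set $W$ has at most two elements and the union bound suffices. Let $N\ge9$. As in Proposition 1, it is enough to consider a boundary $f$ with $\Pr[T_n\ge f(n)]\le a$ on $W$.

Let $t=f(n^*)$ be the minimum of $f$ on $W$, which we may assume is finite. Put $Z_n=\sum_{i\le n}\phi_t(X_i)$. We treat the weak inequality in Definition 2; the strict case is identical. Any crossing implies the event $B=\{\exists n\in W:Z_n\ge0\}$.

Let $k_1=\lfloor n^*/2\rfloor$ and $k_2=\lceil n^*/2\rceil$. For every $n\in W$, both lie in $[n/3,2n/3]$. The event that $n$ is the *last* time in $W$ with $Z_n\ge0$ is invariant under permutations of the first $n$ samples. Applying Lemma 6 on each such event gives $\Pr[Z_{k_i}\ge0]\ge\Pr[B]/162$. By independence,
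$$a\ge\Pr[Z_{n^*}\ge0]\ge\Pr[Z_{k_1}\ge0]\Pr[Z_{k_2}\ge0]\ge(\Pr[B]/162)^2 .$$
This proves (4). Four such windows cover $[N,2N]$, which gives the constant 648.

For the bound on $R$, use consecutive windows $[N,N')$ with $N'=\lfloor1.2N\rfloor+1$. The first is $\{1\}$ and costs at most $\sqrt{\alpha_1}$. Each later window is charged to its predecessor, using
$$\sum_{N\le n<N'}\frac{\sqrt{\alpha_n}}n\ge\sqrt{\alpha_{N'}}\,\log1.2 .$$
Finally, $1+162/\log1.2<900$. □

*Proof of Theorem 2, part 2.* We construct a law for $(A,B)$, and take $T_n=\sum_{i\le n}A_i/\sum_{i\le n}B_i$. Let $N_k=(k!)^{10}$. For $k\ge2$, let $I_k=\{N_k(1+i/k):1\le i\le k\}$. For each $j\in I_k$, with probability $1/(k^2N_k)$ a sample has *rank* $k$ and *type* $j$, and equals
$$(A,B)=(2M_k\sqrt j,\ 1+m_kj).$$
With the remaining probability it has rank 1 and equals $(0,1)$.

The constants are chosen recursively. Let $B^{(k)}$ equal $B$ on ranks below $k$ and 1 otherwise, and put $m_k=\mathbb EB^{(k)}$. Take $M_k>0$ so large that any $2N_k$ samples of rank below $k$ contribute at most $k^{-3}M_k$ to the numerator.

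Let $H_k$ be the event that both of the following hold:

- Among the first $2N_k$ samples, none has rank above $k$ and at most one has rank $k$.
- For every $n\in I_k$, $\big|\sum_{i\le n}B_i^{(k)}-nm_k\big|\le k^{-3}nm_k$.

The first condition fails with probability $O(k^{-2})$. Since $B^{(k)}\le3m_kN_{k-1}$, its variance is at most $3m_k^2N_{k-1}$. By Chebyshev's inequality, the second condition fails with probability at most $k\cdot3k^6N_{k-1}/N_k=3k^{-3}$. Thus $\Pr[H_k^c]=O(k^{-2})$.

For $n\in I_k$, put $Y_n=m_k\sqrt n\,T_n/M_k$. On $H_k$, we have $Y_n=O(k^{-3})$ if no sample of rank $k$ has appeared by time $n$. If one of type $j$ has appeared, then
$$Y_n=\frac{2\sqrt{jn}}{j+n}+O(k^{-3}).$$
The fraction equals 1 if $j=n$, and it is at most $1-1/(32k^2)$ otherwise. So for large $k$,
$$\Pr[Y_n\ge1-k^{-5/2}]\le\Pr[H_k^c]+\frac n{k^2N_k}\le Ck^{-2},$$
where $C$ is an absolute constant.

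Let $F_k$ be the event that some sample with index in $(N_{k-1},N_k]$ has rank $k$. Then $\Pr[F_k]\sim1/k$. On $F_k\cap H_k$, let $j$ be the type of that sample. For large $k$ we have $Y_j\ge1-k^{-5/2}$, and hence
$$p_j\le Ck^{-2},\qquad N_k<j\le2N_k .\tag{5}$$
This event has probability $(1-o(1))/k$. Given a small $a$, take $k=\lceil\sqrt{C/a}\,\rceil$ and $N=N_k$. □

*Proof of Corollary 1.* An integral comparison gives $\sum_nw_n/n\le(s\delta/2)(1+1/s)\le\delta$. For sums, $L_n\le2\log(1/v_n)$, so $\alpha_nL_n\le v_n$. Apply Theorems 1 and 2 and Proposition 1. □

## A.7 Proof of the iterated logarithm laws

*Proof of Theorem 3.* Let $\delta\downarrow0$ in Corollary 1. For each fixed $s$, almost surely there is a $\delta>0$ such that $p_n>\alpha_n$ for all $n$. This gives $\ell\le1+s$ for sums and $\ell\le2(1+s)$ for generalized means. Now let $s\downarrow0$.

**The lower bound $\ell\ge1$.** For $n\ge3$, let $\xi_n$ be the indicator of $\{p_n\le1/\log n\}$, and put $a_n=\mathbb E\xi_n$. Each $\xi_m$ is a symmetric function of $X_1,\ldots,X_m$. Its Hoeffding decomposition gives, for $n\le m$,
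$$\operatorname{Var}\mathbb E[\xi_m\mid X_1,\ldots,X_n]\le\frac nm\operatorname{Var}\xi_m ,$$
since the variance of the component of order $k\ge1$ is multiplied by $\binom nk/\binom mk\le n/m$; compare [6]. Thus $\operatorname{Cov}(\xi_n,\xi_m)\le\sqrt{n/m}\,(a_n+a_m)/2$. For $Z_M=\sum_{3\le n\le M}\xi_n/n$, we obtain
$$\operatorname{Var}Z_M\le\sum_{3\le n\le M}\frac{a_n}n\sum_{m\ge1}\frac1m\sqrt{\frac{\min(n,m)}{\max(n,m)}}\le4\,\mathbb EZ_M .$$
If $\sum a_n/n=\infty$, then $Z_M\to\infty$ in probability, and almost surely by monotonicity. In that case $\ell\ge1$.

If $T_n$ has no atoms, then $a_n=1/\log n$. For sums of a nonconstant variable, the largest atom of $S_n$ has mass $O(n^{-1/2})$ by the Kolmogorov–Rogozin inequality [17]. Hence $a_n\ge1/\log n-O(n^{-1/2})$. The series diverges in both cases.

**The value 2.** In the ratio example of Section A.6, the events $F_k$ are independent, $\sum\Pr[F_k]=\infty$ and $\sum\Pr[H_k^c]<\infty$. By the Borel–Cantelli lemmas, (5) holds for infinitely many $k$. Since $\log\log(2N_k)\sim\log k$, we get $\ell\ge2$.

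**Part 3.** Let $J_i$ be i.i.d. with $\Pr[J_i=j]=1/(j(j+1))$ for $j\ge1$. Put $s_j=e^{j^2}$, $X_i=s_{J_i}$ and $h_j(x)=1-(1-x/s_j)^2$. Define
$$T_n=\sup_{j\ge1}\Big\{\frac2{jn}\sum_{i\le n}h_j(X_i)-\frac1{j^2}\Big\}.$$
This is a supremum of fixed affine functions of the first two sample moments. It is therefore convex in them, and it is at most 1.

Let $m=m_n=\max_{i\le n}J_i$. If $m=n$, the term $j=n$ shows that $T_n\ge n^{-2}$. Suppose instead that $m\ne n$, that $m\ge\sqrt n$, and that the maximum is attained only once. For large $n$:

- The terms $j<m$ are negative, since $\sum_ih_j(X_i)\le n-(e^{\sqrt n}-1)^2$.
- The terms $j>m$ are at most $4e^{-\sqrt n}$.
- The term $j=m$ is at most $n^{-2}-(1/n-1/m)^2+4e^{-\sqrt n}$.

Since $|1/n-1/m|\ge1/(n(n+1))$, it follows that $T_n<n^{-2}$.

The events $m=n$ and $m<\sqrt n$ each have probability $O(1/n)$. A tie for the maximum has probability at most $n^2\sum_jj^{-4}e^{-(n-2)/(j+1)}=O(1/n)$. So $\Pr[T_n\ge n^{-2}]=O(1/n)$, and $p_n=O(1/n)$ whenever $m_n=n$.

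The sequence $m_n-n$ decreases by at most one per step, so it cannot pass from positive to nonpositive without hitting zero. It is positive infinitely often, by the Borel–Cantelli lemma applied to $\{J_n>n\}$. It is nonpositive infinitely often, by the Hewitt–Savage zero-one law and the bound $\Pr[m_n\le n]\ge1/e$. Hence $p_n=O(1/n)$ infinitely often.

The same argument gives the last row of the table in Section 1. The event $\{m_N>N,\ m_{2N}\le2N\}$ has probability tending to $e^{-1}-e^{-3/2}>0$, and it forces $p_n=O(1/N)$ for some $n\in[N,2N]$.

Finally, $\sum_n\Pr[p_n\le n^{-1-\epsilon}]<\infty$ for every $\epsilon>0$. Therefore $\limsup_n\log(1/p_n)/\log n=1$ almost surely. □
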